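\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\im}{Im}
\def\C{\mathcal C}
\def\A{\mathcal A}
\def\R{\mathbb R}

\begin{document}

\title{Optimal robust inversion of a spin at every order: minimum energy against offsets and minimum time against field errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inversion of a spin 1/2, without relaxation, by a pulse $u$ with two quadratures. The transfer has to be insensitive, up to a given order $n$, either to a resonance offset or to an error on the field amplitude. We find the global optimum at every order for two costs: the energy at fixed duration $T$ for the offset, and the duration at fixed maximum amplitude $\Omega$ for the field error. Both solutions are obtained by inverse engineering from a single family of entire functions, defined by conformal maps. In the first problem we determine all the optimal pulses. The minimum of $T\int|u|^2dt$ lies between $4(n+1)(n+2)$ and $4(n+2)(n+3)$, whereas the linearized model gives a cost linear in $n$. In the second problem, the minimum of $\Omega T$ lies between $4\lambda(n+1)$ and $4\lambda(n+1)+2.05$, where $\lambda=0.6627\ldots$ is the Laplace limit. The method also gives the minimum energy of an offset-robust identity gate, and shows that any single-qubit gate robust to order $n$ in the offset requires $\Omega T\geq 2\sqrt{n(n+1)}$.
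\end{abstract}

\section{Introduction}\label{sec1}
A control field is useful in an experiment only if it tolerates errors on the parameters of the system. This tolerance has a price in time or in energy, and optimal control theory (OCT) is the natural tool to evaluate it~\cite{glaser}. A standard formulation requires the first $n$ derivatives of the final state with respect to the uncertain parameter to vanish. These derivatives are added to the state, and the Pontryagin Maximum Principle is applied to the enlarged system. The dimension of the shooting problem then grows with $n$, and nothing guarantees that an extremal found numerically is the global optimum.

Shortcut to adiabaticity (STA) methods handle local constraints of high order more easily, because the response of the system is chosen first and the field is deduced from it~\cite{rmp,ruschhaupt,daems}. They do not say how far the result is from the optimum. Martikyan, Gu\'ery-Odelin and Sugny~\cite{martikyan} compared the two approaches for a linear system with boundary constraints of arbitrary order. They showed that OCT singles out a class of functions for which inverse engineering reproduces the optimal solution. One of their motivations was the mapping between springs and spins~\cite{li}. Here we carry out this program for the spin itself, with constraints of arbitrary order and without linearization.

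Robust inversion has been the test case of the subject. Van Damme, Ansel, Glaser and Sugny~\cite{vandamme} computed energy- and time-optimal candidates up to $n=3$, analytically at the first order and numerically beyond. Their minimum times suggest a linear growth with $n$. Geometric methods give further solutions at low order, including for gates~\cite{dridi,zeng}. Analytic pulses of high order are known, with no claim of optimality among all fields~\cite{daems,toggling,torosov}. Low, Yoder and Chuang~\cite{low} use polynomial approximation to optimize composite sequences whose pulses all have the same area. As far as we know, neither the global optimum at a general order nor its asymptotic cost had been determined.

We solve two of these problems for every $n$. For an offset, we find the minimum energy at fixed duration and all the pulses which reach it (Theorem~\ref{thO}). For a field error, we find the minimum time at fixed maximum amplitude and pulses which reach it (Theorem~\ref{thF}). The optimal costs are expressed through one explicit conformal mapping problem, and Theorem~\ref{thB} gives elementary bounds which are asymptotically sharp. Optimality is proved by an identity which writes the excess cost as a sum of nonnegative terms. For the minimum time against an offset, we obtain only a lower bound.

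Several classical ideas enter the proofs. Designing a pulse from the entries of its propagator is the principle of the Shinnar--Le Roux algorithm~\cite{pauly} and of the inverse scattering method, in which the energy is read from the scattering data~\cite{epstein}. Our extremal functions are comb functions in the sense of MacLane and Vinberg~\cite{comb}. The passage from a real extremal function $f$ to $f+if'$ is the analogue of a device of Lachance, Saff and Varga for polynomials with a prescribed zero~\cite{lsv}. The pulses are built by the factorization method of integrable systems~\cite{babelon}.

Section~\ref{sec2} defines the model and the two control problems. The inverse engineering procedure is described in Sec.~\ref{sec3}. Its optimality is proved in Sec.~\ref{sec4} for offsets and in Sec.~\ref{sec5} for field errors. In Sec.~\ref{sec6} we estimate the optimal costs and compare them with those of other protocols. Section~\ref{sec7} extends the analysis to gates, and Sec.~\ref{sec8} concludes. Three technical proofs are given in the appendices.

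\section{The model system}\label{sec2}
In the rotating frame, the propagator of the spin obeys
\begin{equation}\label{eqspin}
i\dot U=\tfrac12\big[\delta\sigma_z+\alpha(u_x\sigma_x+u_y\sigma_y)\big]U,\qquad U(0)=I,
\end{equation}
where $u=u_x+iu_y$ is the control, $\delta$ the offset and $\alpha$ the scaling factor of the field. The nominal values are $\delta=0$ and $\alpha=1$. A time-dependent detuning is equivalent to a modulation of the phase of $u$, so it is covered by the model.

For an entire function $G$, we write $G^*(z)=\overline{G(\bar z)}$ and $\re G=(G+G^*)/2$, and we call $G$ real if $G=G^*$. The final propagator is entire in either error parameter and has the form
$$
U(T)=\begin{pmatrix}a&-b^*\\ b&a^*\end{pmatrix},\qquad aa^*+bb^*=1 .
$$
The probability that the inversion fails is $|a|^2$. For an integer $n\geq0$, we consider two problems.

\emph{Offset problem.} Set $\alpha=1$. Among the fields $u\in L^2(0,T)$ such that $a=O(\delta^{n+1})$, minimize
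$$
\C=T\int_0^T|u|^2dt .
$$
The infimum, denoted $\C_n$, does not depend on $T$.

\emph{Field problem.} Set $\delta=0$. Among the fields $u\in L^1(0,T)$ such that $a=O((\alpha-1)^{n+1})$, minimize the area
$$
\A=\int_0^T|u|\,dt .
$$
The infimum is denoted $\A_n$. The propagator is unchanged by a reparametrization of time, so the minimum time under the constraint $|u|\leq\Omega$ is $\A_n/\Omega$.

For the offset problem we use the normalized variables $T=1$, $z=\delta/2$ and $q=u/2$. The dynamics become
\begin{equation}\label{eqzs}
i\dot U=(z\sigma_z+Q)U,\qquad Q=\begin{pmatrix}0&\bar q\\ q&0\end{pmatrix},
\end{equation}
and $\C=4\|q\|^2$, with the norm of $L^2(0,1)$. Only the anti-Hermitian part of the Hamiltonian changes the norm of a state. Hence, in the two problems respectively,
\begin{equation}\label{eqtype}
\|U(1)\|\leq e^{|\im z|},\qquad \|U(T)\|\leq e^{\A|\im\alpha|/2}.
\end{equation}
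We also need the following standard facts, which are proved in Appendix~\ref{appA}.

\begin{lemma}\label{lem1}
Let $q\in L^2(0,1)$. When $y=\im z\to+\infty$, we have $e^{iz}a(z)=1+O(1/y)$ and $e^{iz}a^*(z)=o(1/y)$, uniformly in the real part of $z$. Moreover,
$$
a(iy)=e^y\Big(1-\frac{\|q\|^2}{2y}+o(1/y)\Big).
$$
The function $z\mapsto U(1)$ determines $q$.
\end{lemma}

We say that a real entire function $g$ has the \emph{tail} $(c,E)$, where $|c|=1$ and $E\in\R$, if
$$
g(iy)=\frac c2\,e^y\Big(1-\frac{E}{2y}+o(1/y)\Big),\qquad y\to+\infty .
$$
By Lemma~\ref{lem1}, $\re(ca)$ has the tail $(c,\|q\|^2)$. The energy, which is quadratic in the field, is therefore a linear functional of the response $a$.

\section{Shortcut protocols by inverse engineering}\label{sec3}
We first choose the final propagator as a function of the error parameter, and then deduce the field. The reason for our choice of functions will appear in Sec.~\ref{sec4}.

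\subsection{The class of functions}
For an integer $p\geq1$, let $D_p$ be the complex plane slit along the half-lines $\{s+ik\pi:\ s\leq0\}$, for all the integers $k\leq0$ and $k\geq p$. Let $w$ map the upper half-plane conformally onto $D_p$, so that the positive imaginary axis is sent to the line $\im w=p\pi/2$, run from left to right. This map is unique up to a dilation of $z$. We put $f_p=e^w$.

\begin{proposition}\label{prop1}
The function $f=f_p$ extends to a real entire function. For a unique choice of the dilation, it has the following properties.
\begin{enumerate}
\item[(a)] $f(-z)=(-1)^pf(z)$ and $|f|\leq1$ on $\R$. The origin is a zero of order $p$, and the other zeros are real and simple.
\item[(b)] The nonzero critical points $\xi_j$ of $f$ are real and simple, and $f(\xi_j)=\pm1$.
\item[(c)] For large $|z|$, $f=\cos\Theta$, where $\Theta$ is analytic and
\begin{equation}\label{eqtheta}
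\Theta(z)=z-\frac{p\pi}{2}+\frac{E_p}{2z}+O(z^{-3}),\qquad E_p\in\R .
\end{equation}
In particular, $f$ has the tail $(i^p,E_p)$.
\item[(d)] For $y>0$, $i^{-p}f(iy)$ has a positive derivative and increases from $0$ to $+\infty$.
\item[(e)] There is an even monic polynomial $R$ of degree $2p-2$ such that
\begin{equation}\label{eqpell}
R\,f'^2=z^{2p-2}(1-f^2).
\end{equation}
The coefficients of $1,z^2,\dots,z^{2p-2}$ in $R$ are positive.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{appB}. The function $f_p$ is flat at the origin and then oscillates between $-1$ and $1$, like a Chebyshev polynomial. For instance, $f_1=\sin z$ and $f_2=-\cos\sqrt{z^2+\pi^2/4}$, so that $E_1=0$ and $E_2=\pi^2/4$. From Eq.~\eqref{eqpell}, we have $\Theta'=z^{p-1}/\sqrt R$ for large $|z|$. Here and below, the square root of a monic polynomial of degree $2d$ is the branch equivalent to $z^d$ at infinity.

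\subsection{From the propagator to the field}
Let $M(z)$ be a polynomial of degree $d\geq1$ whose coefficients are traceless Hermitian $2\times2$ matrices. We assume that its leading coefficient $J$ is $\sigma_x$ or $\sigma_z$, and that $M^2=P(z)I$ with $P$ even. We look for $L(t,z)=z^dJ+z^{d-1}L_1(t)+\dots+L_d(t)$ such that
\begin{equation}\label{eqlax}
i\dot L=[H,L],\qquad H=zJ+L_1(t),\qquad L(0,z)=M(z).
\end{equation}

\begin{lemma}\label{lem2}
Equation~\eqref{eqlax} has a unique solution, which is real analytic on $\R$, and $L_1(t)$ anticommutes with $J$. Let $V(z)$ be an entire matrix function such that, for large $|z|$,
$$
V=\exp\big(-i\Phi M/\sqrt P\big),\qquad \Phi(z)=\tau z+\gamma+O(1/z),
$$
with $\tau>0$ and $\gamma\in\R$. Then the propagator $U$ of $H$ satisfies $U(\tau,z)=e^{i\gamma J}V(z)$.
\end{lemma}

\begin{proof}
The commutator $[H,L]=[H,L-z^{d-1}H]$ has degree at most $d-1$. Equation~\eqref{eqlax} is thus an autonomous polynomial differential system for the traceless Hermitian matrices $L_1,\dots,L_d$. Its solution satisfies $L=UMU^{-1}$, so $L^2=PI$. For real $z$ this gives $\|L(t,z)\|^2=P(z)$. The coefficients of $L$ are therefore bounded, and the solution is global. The coefficient of $z^{2d-1}$ in $L^2$ is $JL_1+L_1J$, and it vanishes because $P$ is even.

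The matrix $G=U\exp(itz^{1-d}M)$ satisfies $i\dot G=(H-z^{1-d}L)G$ and $G(0)=I$. Since $H-z^{1-d}L=O(1/z)$, we have $G(\tau,z)\to I$ when $z\to\infty$. For large $|z|$,
$$
U(\tau,z)V(z)^{-1}=G(\tau,z)\exp\Big(i\big(\Phi-\tau z^{1-d}\sqrt P\big)\frac{M}{\sqrt P}\Big).
$$
As $z^{1-d}\sqrt P=z+O(1/z)$, the right-hand side tends to $e^{i\gamma J}$. The left-hand side is entire because $\det V=1$. It is constant by Liouville's theorem.
\end{proof}

We apply this construction to the offset problem, with $p\geq2$. By Proposition~\ref{prop1}(e), $R-z^{2p-2}$ has degree $2p-4$ and is positive on $\R$. Let $r$ be any polynomial such that
\begin{equation}\label{eqr}
rr^*=R-z^{2p-2}.
\end{equation}
Its degree is $p-2$, and there are at most $2^{p-2}$ choices up to a constant phase. We set
\begin{equation}\label{eqMV}
M=\begin{pmatrix}z^{p-1}&r^*\\ r&-z^{p-1}\end{pmatrix},\qquad V=fI+i\frac{f'}{z^{p-1}}M .
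\end{equation}
Then $M^2=RI$ and $V$ is entire. Since $f'=-z^{p-1}\sin\Theta/\sqrt R$, we have $V=\exp(-i\Theta M/\sqrt R)$ for large $|z|$. Lemma~\ref{lem2} applies with $J=\sigma_z$, $\tau=1$ and $\gamma=-p\pi/2$. The matrix $L_1$ is off-diagonal, so it defines a field $q_r$ in Eq.~\eqref{eqzs}. The response to this field on $[0,1]$ is
\begin{equation}\label{eqab}
a=i^{-p}(f+if'),\qquad b=i^{p+1}\frac{f'}{z^{p-1}}\,r .
\end{equation}
Thus $a=O(z^{p-1})$. Since $\re(i^pa)=f$, the comparison of the tails gives $\|q_r\|^2=E_p$. Finally, $V$ commutes with $M$, so $L(1)=\sigma_z^pM\sigma_z^p$. Conjugation by $\sigma_z$ preserves the differential system~\eqref{eqlax}, and we deduce that
\begin{equation}\label{eqper}
q_r(t+1)=(-1)^pq_r(t).
\end{equation}

\section{The minimum-energy solution against offsets}\label{sec4}
\subsection{A comparison lemma}
Our proofs of optimality rest on the following partial fraction expansion.

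\begin{lemma}\label{lem3}
Let $F$ and $g$ be real entire functions such that, for large $|z|$,
$$
F(z)=\cos(\tau z+\gamma)+O\big(e^{\tau|\im z|}/|z|\big),\qquad g(z)=O\big(e^{\tau|\im z|}\big),
$$
with $\tau>0$ and $\gamma\in\frac\pi2\mathbb Z$. Assume that $h=(F-g)/F'$ has only simple real poles $x_j$, with residues $-\rho_j\leq0$. Then, for $z\neq z'$ distinct from the poles,
\begin{equation}\label{eqpf}
\frac{h(z)-h(z')}{z-z'}=\sum_j\frac{\rho_j}{(x_j-z)(x_j-z')}.
\end{equation}
If in addition $\tau=1$, and $F$ and $g$ have the tails $(c,E_F)$ and $(c,E_g)$, then
\begin{equation}\label{eqtails}
E_g-E_F=2\sum_j\rho_j .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $F'=-\tau\sin(\tau z+\gamma)+O(e^{\tau|\im z|}/|z|)$. Consider the large circles centered at $0$ which pass midway between consecutive zeros of this sine. On these circles,
\begin{equation}\label{eqcircle}
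|F'(z)|\geq c_0e^{\tau|\im z|}
\end{equation}
for a fixed $c_0>0$, so $h$ is uniformly bounded. The integrals of $h(\zeta)/[(\zeta-z)(\zeta-z')]$ over them tend to zero, and the residue theorem gives Eq.~\eqref{eqpf}. For $z=iy$ and $z'=-iy$, we obtain
\begin{equation}\label{eqim}
y\im h(iy)=\sum_j\rho_j\frac{y^2}{x_j^2+y^2}.
\end{equation}
This shows that the series converge absolutely. When $y\to\infty$, the right-hand side increases to $\sum_j\rho_j$. On the other hand, $h=(F/F')(1-g/F)$. At the point $iy$, the first factor tends to $i$ and the second is $(E_g-E_F)/(2y)+o(1/y)$.
\end{proof}

The sign condition holds at a simple zero $x$ of $F'$ as soon as $F(x)F''(x)<0$ and $|g(x)|\leq|F(x)|$.

Take now $F=f=f_p$ with $p\geq1$. Let $g$ be a real entire function such that $g=O(e^{|\im z|})$ and $|g|\leq1$ on $\R$. Assume that $g=O(z^{p-1})$ at the origin and that $g$ has the tail $(i^p,E)$. Then $h$ is regular at the origin, where $f'$ has a zero of order $p-1$. Differentiating Eq.~\eqref{eqpell} twice at $\xi_j$, we find
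$$
f''(\xi_j)=-\frac{f(\xi_j)}{\Lambda_j},\qquad \Lambda_j=\frac{R(\xi_j)}{\xi_j^{2p-2}}\geq1 .
$$
Lemma~\ref{lem3} gives
\begin{equation}\label{eqsum}
E-E_p=2\sum_j\Lambda_j\big[1-f(\xi_j)g(\xi_j)\big]\geq0 .
\end{equation}

\subsection{The global optimum}
\begin{theorem}\label{thO}
Let $n\geq0$, $p=n+2$ and $f=f_p$. Every field $q\in L^2(0,1)$ such that $a=O(z^{n+1})$ satisfies
\begin{equation}\label{eqparseval}
\C=4E_p+4\sum_j\Lambda_j\Big(|i^pa(\xi_j)-f(\xi_j)|^2+|b(\xi_j)|^2\Big).
\end{equation}
The minimum cost of the offset problem is
$$
\C_n=4E_{n+2},
$$
and the optimal fields are exactly the fields $q_r$ of Sec.~\ref{sec3}. They are real analytic, there are at most $2^n$ of them up to a constant phase, and at least one is real.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eqtype} and Lemma~\ref{lem1}, Eq.~\eqref{eqsum} applies to $g=\re(i^pa)$ with $E=\|q\|^2$. At $\xi_j$ we have $f^2=1=|a|^2+|b|^2$, so $2(1-fg)=|i^pa-f|^2+|b|^2$. This proves Eq.~\eqref{eqparseval}. The fields $q_r$ satisfy the constraint and have the cost $4E_p$, so they are optimal.

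Conversely, let $q$ be optimal. Then $i^pa-f$ and $b$ vanish at every $\xi_j$. The function $(i^pa-f)/f'$ is entire, and it is bounded on the circles of Eq.~\eqref{eqcircle}. It is therefore constant, and its limit along the positive imaginary axis is $i$. In the same way, $r=i^{-p-1}z^{p-1}b/f'$ is entire and has polynomial growth on these circles, so it is a polynomial. The relation $aa^*+bb^*=1$ and Eq.~\eqref{eqpell} show that $r$ satisfies Eq.~\eqref{eqr}. The response to $q$ is thus given by Eq.~\eqref{eqab}, and $q=q_r$ by Lemma~\ref{lem1}.

Multiplying a field by $e^{i\chi}$ leaves $a$ unchanged and multiplies $b$, hence $r$, by $e^{i\chi}$. This gives the bound $2^n$. Finally, choose $r$ with all its roots in the upper half-plane. Conjugating Eq.~\eqref{eqzs}, we see that the response to $\bar q_r$ is $(a^*(-z),-b^*(-z))$. This field is optimal, and its polynomial $\pm r^*(-z)$ also has its roots in the upper half-plane. It is therefore equal to $e^{i\chi}r$ for some $\chi$. We get $\bar q_r=e^{i\chi}q_r$, so $e^{i\chi/2}q_r$ is real.
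\end{proof}

Equation~\eqref{eqparseval} is a nonlinear form of Parseval's identity. It shows that a robust pulse is optimal exactly when its propagator takes prescribed diagonal values at the offsets $\delta=2\xi_j/T$. The theorem also shows that, at any order, a second quadrature does not lower the minimum energy.

\section{The time-optimal solution against field errors}\label{sec5}
The same functions solve the field problem after a change of variable. In this section $p=2n+2$ and $f=f_p$. By Proposition~\ref{prop1}(d), there is a unique $\tau_n>0$ such that $|f(i\tau_n)|=1$. Since $f$ is even, the function
\begin{equation}\label{eqF}
F_n(\alpha)=(-1)^{n+1}f\big(\tau_n\sqrt{\alpha^2-1}\big)
\end{equation}
is real, even and entire.

\begin{theorem}\label{thF}
For every $n\geq0$, the minimum area of the field problem is
$$
\A_n=2\tau_n .
$$
It is reached by a field of constant modulus whose phase is real analytic. Every optimal field has the response $a=F_n$. Under the constraint $|u|\leq\Omega$, the minimum time is $2\tau_n/\Omega$.
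\end{theorem}

\begin{proof}
We write $F=F_n$, $\tau=\tau_n$ and $z=\tau\sqrt{\alpha^2-1}$. Proposition~\ref{prop1} gives $F(0)=1$ and $|F|\leq1$ on $\R$, and shows that $\pm1$ are zeros of $F$ of order $n+1$. We have $F'=(-1)^{n+1}\tau^2\alpha f'(z)/z$. The zeros of $F'$ are therefore $\pm1$, with order $n$, the origin, and the points $\alpha_j$ such that $\alpha_j^2=1+\xi_j^2/\tau^2$. The origin and the $\alpha_j$ are simple zeros, and $F(\alpha_j)=\pm1$. For large $|\alpha|$,
$$
F=\cos\Phi,\qquad \Phi=\Theta(z)+(n+1)\pi=\tau\alpha+O(1/\alpha).
$$

\emph{Lower bound.} Consider a field which satisfies the constraint and has an area $\A\leq2\tau$. Conjugation by $\sigma_z$ shows that $a$ is even in $\alpha$, and we have $a(0)=1$. Let $g=\re a$ and $h=(F-g)/F'$. The function $h$ is regular at $0$, since $g(0)=F(0)$. It vanishes at $\pm1$, where $F-g$ has a zero of order at least $n+1$. Its only possible poles are the $\alpha_j$, where the sign condition holds. By Eq.~\eqref{eqtype}, Lemma~\ref{lem3} applies. Equation~\eqref{eqpf} at the points $1$ and $-1$ reads
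$$
0=\sum_j\frac{\rho_j}{\alpha_j^2-1}.
$$
All the $\rho_j$ vanish, so $h$ is constant and equal to $0$. Thus $g=F$. Since $F(iy)\sim e^{\tau y}/2$, Eq.~\eqref{eqtype} forces $\A=2\tau$.

Moreover, $|a|\leq1$ and $g=F=\pm1$ at the points $\alpha_j$, so $a=F$ there. The function $(a-F)/F'$ is then entire, bounded on the circles of Eq.~\eqref{eqcircle} and zero at $1$. Hence $a=F$.

\emph{Construction.} For $n=0$, we have $F=\cos(\pi\alpha/2)$, which is the response to a square $\pi$ pulse. Let $n\geq1$, and view $R$ as a polynomial of degree $2n+1$ in $z^2$. It has no root with $z^2\geq0$. By Eq.~\eqref{eqpell} and Proposition~\ref{prop1}(d), its only negative root is $-\tau^2$, and this root is simple. We can therefore write
$$
R(z)=\tau^{4n+2}\alpha^2P(\alpha),\qquad P(\alpha)=s(\alpha^2)s^*(\alpha^2),
$$
where $s$ is a monic polynomial of degree $n$. The chain rule gives $\Phi'=\tau(\alpha^2-1)^n/\sqrt P$. We set
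$$
M=\begin{pmatrix}0&s^*(\alpha^2)\\ s(\alpha^2)&0\end{pmatrix},\qquad V=FI+\frac{iF'}{\tau(\alpha^2-1)^n}M .
$$
The matrix $V$ is entire and equal to $\exp(-i\Phi M/\sqrt P)$ for large $|\alpha|$. Lemma~\ref{lem2} applies in the variable $\alpha$, with $d=2n$, $J=\sigma_x$ and $\gamma=0$.

The transformation $L(t,\alpha)\mapsto-\sigma_zL(t,-\alpha)\sigma_z$ preserves Eq.~\eqref{eqlax} and its initial condition, and it changes $L_1$ into $\sigma_zL_1\sigma_z$. By uniqueness, $L_1=\omega(t)\sigma_z$ with $\omega$ real. The propagator of $\alpha\sigma_x+\omega(t)\sigma_z$ at time $\tau$ is thus $V$. Let $\varphi(t)=\int_0^t\omega$. The matrix $e^{i\varphi\sigma_z}U$ solves Eq.~\eqref{eqspin} with $\delta=0$ and $u=2e^{-2i\varphi}$. This field has the area $2\tau$, and $|a|=|F|$ for real $\alpha$.
\end{proof}

\section{Comparison between STA, linear and optimal protocols}\label{sec6}
We now estimate the constants $E_p$ and $\tau_n$. Let $\lambda=0.66274\ldots$ be the Laplace limit, that is, the positive root of
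$$
\lambda\,e^{\sqrt{1+\lambda^2}}=1+\sqrt{1+\lambda^2}.
$$

\begin{theorem}\label{thB}
For every $p\geq1$, we have $p(p-1)\leq E_p\leq p(p+1)$. For every $n\geq0$,
\begin{align}
4(n+1)(n+2)&\leq\C_n\leq4(n+2)(n+3),\label{eqCn}\\
4\lambda(n+1)&\leq\A_n\leq4\lambda(n+1)+\lambda+2\ln2 .\label{eqAn}
\end{align}
\end{theorem}

The proof, given in Appendix~\ref{appC}, compares $f_p$ with spherical Bessel functions.

Consider first the offset problem. In the linear approximation, the spin is replaced by a spring and $b=-i\int_0^1q(t)e^{iz(1-2t)}dt$. A flip angle $\pi$ robust to order $n$ corresponds to $b=-i\pi/2+O(z^{n+1})$. These conditions fix the first $n+1$ moments of $q$. Expanding $q$ over the Legendre polynomials $\mathsf P_k(1-2t)$, we find the minimum cost
$$
\pi^2\sum_{k=0}^n(2k+1)\mathsf P_k(0)^2\sim2\pi n .
$$
The true cost is $\C_n\sim4n^2$. The linear model is exact for $n=0$, but at high order it is too optimistic by a factor $2n/\pi$.

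For $n=1$, the optimal field can be written with elliptic functions. Take $r=\sqrt{E_3}\,z+i\sqrt{R(0)}$ and $L=z^2\sigma_z+zq\sigma_x+\mu_1\sigma_y+\mu_2\sigma_z$. Equation~\eqref{eqlax} becomes $\dot q=-2\mu_1$, $\dot\mu_1=-2q\mu_2$, $\dot\mu_2=2q\mu_1$, with $q(0)^2=E_3$ and $\mu_2(0)=0$. Hence $\ddot q=2q(E_3-q^2)$. By Eq.~\eqref{eqper}, the solution is
$$
q=k\sqrt m\,\mathrm{cn}(kt+t_0\,|\,m),\qquad k^2(2m-1)=2E_3,
$$
where $k$ is an odd multiple of $2\mathsf K(m)$. We denote by $\mathsf K$ and $\mathsf E$ the complete elliptic integrals. The relation $\|q\|^2=E_3$ gives $2\mathsf E(m)=\mathsf K(m)$, so $m\simeq0.8261$, and the bound $E_3\leq12$ imposes $k=2\mathsf K(m)$. We obtain $\C_1=8(2m-1)\mathsf K(m)^2\simeq28.11$.

For the field problem, Eq.~\eqref{eqAn} proves that the minimum time grows linearly with the order, with the slope $4\lambda/\Omega\simeq0.8438\,\pi/\Omega$. Table~\ref{tab1} compares the bounds with the numerical values of Ref.~\cite{vandamme}, whose increments are already close to this slope. For even $n$, the composite sequences of Torosov and Vitanov~\cite{torosov} reach the order $n$ with $n+1$ pulses of area $\pi$. At high order they are longer than the optimum by the factor $\pi/(4\lambda)\simeq1.185$, and no other protocol can gain more than this factor over them.

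\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & lower bound & Ref.~\cite{vandamme} & upper bound\\
\hline\hline
1 & 1.68 & 1.86 & 2.35\\
2 & 2.53 & 2.71 & 3.19\\
3 & 3.37 & 3.56 & 4.03\\
\hline
\end{tabular}
\caption{\label{tab1} Minimum area against field errors, in units of $\pi$. The bounds are those of Eq.~\eqref{eqAn}, rounded outwards.}
\end{table}

\section{Generalization to robust gates}\label{sec7}
We return to the offset and require the whole propagator to be robust:
\begin{equation}\label{eqgate}
U(T)=U_0+O(\delta^{n+1}),\qquad U_0\in SU(2).
\end{equation}
The case $U_0=\pm I$ is dynamical decoupling of order $n$ from a static offset.

\begin{theorem}\label{thG}
Let $n\geq1$.
\begin{enumerate}
\item[(a)] For any $U_0$, a field which satisfies Eq.~\eqref{eqgate} has a cost $\C\geq4E_{n+1}\geq4n(n+1)$. If $|u|\leq\Omega$, then $\Omega T\geq2\sqrt{n(n+1)}$.
\item[(b)] For $p\in\{n+1,n+2\}$ and $U_0=(-1)^{p-1}I$, the minimum of $\C$ is $16E_p$. If the sign of $U_0=\pm I$ is free, the minimum is $16E_{n+1}$, which lies between $16n(n+1)$ and $16(n+1)(n+2)$.
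\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $c$ of modulus $1$ such that $ca(0)$ is purely imaginary. Then $g_0=\re(ca)$ is $O(z^{n+1})$, and $\tilde a=\bar c\,(g_0+ig_0')$ is $O(z^n)$. A real entire function of exponential type at most $1$ which is bounded by $1$ on $\R$ satisfies $g_0^2+g_0'^2\leq1$ on $\R$~\cite[Sec.~11.4]{boas}. Hence $|\tilde a|\leq1$ on $\R$.

Write $g_0=\frac c2e^{-iz}B$. By Lemma~\ref{lem1}, $B=1+O(1/\im z)$ and $B(iy)=1-\|q\|^2/(2y)+o(1/y)$. Cauchy's estimate gives $B'(iy)=O(y^{-2})$. Since
$$
\tilde a=e^{-iz}\big(B+\tfrac i2B'\big),\qquad \tilde a^*=-\tfrac i2c^2e^{-iz}B',
$$
the function $g=\re(i^{n+1}\tilde a)$ has the tail $(i^{n+1},\|q\|^2)$. Equation~\eqref{eqsum} with $p=n+1$ gives $\|q\|^2\geq E_{n+1}$. The last statement follows from $\C\leq\Omega^2T^2$.

(b) Let $c=(-1)^{p-1}$, $g=\re(ca)$ and $F(z)=1-2f_p(z/2)^2$. For large $|z|$, we have $F=c\cos(z+2E_p/z+O(z^{-3}))$, so $F$ has the tail $(c,4E_p)$. The nonzero critical points of $F$ are real and simple, with critical values $\pm1$, so the sign condition holds there.

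At the origin, $F=1+O(z^{2p})$ and $F'\sim-\kappa z^{2p-1}$ with $\kappa>0$. For real $z$,
$$
1-g=\tfrac12\big(|ca-1|^2+|b|^2\big)
$$
is nonnegative and $O(z^{2n+2})$. Therefore $h=(F-g)/F'$ is regular at the origin if $p=n+1$. If $p=n+2$, it has at most a simple pole there, with a nonpositive residue. Equation~\eqref{eqtails} gives $\|q\|^2\geq4E_p$, that is, $\C\geq16E_p$.

To reach this value, apply the field $q_r$ associated with $f_p$ on the interval $[0,2]$. Lemma~\ref{lem2}, used with $V^2$ and $\Phi=2\Theta$, gives $U(2)=(-1)^pV^2$. Since $V$ has determinant $1$ and trace $2f_p$, we have $V^2=2f_pV-I$. Hence $U(2)=cI+O(z^p)$. By Eq.~\eqref{eqper}, the cost is $2\cdot4\cdot2E_p=16E_p$. Finally, Theorem~\ref{thB} gives $E_{n+1}\leq(n+1)(n+2)\leq E_{n+2}$ and the stated bounds.
\end{proof}

For $n=1$, the optimum $16E_2=4\pi^2$ is reached by the square $2\pi$ pulse.

\section{Conclusion and perspectives}\label{sec8}
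The exchange between OCT and STA described in Ref.~\cite{martikyan} for a linear system has an exact counterpart for a spin, provided that inverse engineering is applied to the response as a function of the error parameter. The part played there by real exponentials is played here by the functions $f_p$. They give the global optimum at every order for the energy of an offset-robust inversion or identity gate, and for the duration of an inversion robust against field errors.

Some related problems remain open. For an offset-robust inversion with $|u|\leq\Omega$, Theorems~\ref{thO} and~\ref{thB} give
$$
\Omega T\geq\sqrt{\C_n}\geq2\sqrt{(n+1)(n+2)} .
$$
We have not proved a matching upper bound, because we have no sufficient control of the peak amplitude of the fields $q_r$. For gates other than the identity, Theorem~\ref{thG} gives only a lower bound. Simultaneous offset and field errors would require extremal functions of two variables. A more direct extension is robustness over a finite interval of field errors, where the slits missing from $D_p$ could be shortened instead of removed.

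\appendix
\section{Proof of Lemma~\ref{lem1}}\label{appA}
Let $y=\im z>0$. Denote by $(v_1,v_2)$ the first column of $e^{izt}U(t)$ and by $(w_1,w_2)$ the second. All four functions are bounded by $1$. Equation~\eqref{eqzs} gives
\begin{align*}
v_1(t)&=1-i\int_0^t\bar qv_2\,ds,& v_2(t)&=-i\int_0^te^{2iz(t-s)}qv_1\,ds,\\
w_1(t)&=-i\int_0^t\bar qw_2\,ds,& w_2(t)&=e^{2izt}-i\int_0^te^{2iz(t-s)}qw_1\,ds .
\end{align*}
The Young and Cauchy--Schwarz inequalities give $|v_1-1|\leq\|q\|^2/(2y)$ and $|v_2|\leq\|q\|/(2\sqrt y)$. For $z=iy$, the kernel $2ye^{-2yt}$ is an approximate identity, so $2yv_2\to-iq$ in $L^2$. This proves the statements on $a=e^{-iz}v_1(1)$. Next,
$$
\sup|w_1|\leq\int_0^1|q|e^{-2yt}dt+\frac{\|q\|^2}{2y}\sup|w_1| .
$$
The integral is $o(y^{-1/2})$, hence so is $\sup|w_1|$. It follows that
$$
|e^{iz}a^*|=|w_2(1)|\leq e^{-2y}+\sup|w_1|\int_0^1e^{-2y(1-s)}|q|\,ds=o(1/y).
$$

Suppose now that two fields have propagators $U_1$ and $U_2$ which coincide at time $1$ for all $z$. Fix $t\in(0,1)$, and let $N(z)=U_1(t)U_2(t)^{-1}$. This function is entire, of exponential type, and unitary on $\R$. The matrix
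$$
W=\begin{pmatrix}1&b^*\\0&a\end{pmatrix}
$$
is the same for the two fields, and it is invertible at $z=iy$ for large $y$. The first column of $U_j(t)W$ is that of $U_j(t)$. Its second column is that of the inverse of the propagator on $[t,1]$. The previous estimates, applied on $[0,t]$ and on $[t,1]$, give
$$
U_j(t)W=(I+o(1))\,\mathrm{diag}\big(e^{yt},e^{y(1-t)}\big),\qquad j=1,2 .
$$
Thus $N(iy)\to I$ when $y\to+\infty$. The same limit holds at $-\infty$, because $N(\bar z)^\dagger=N(z)^{-1}$. By the Phragm\'en--Lindel\"of principle in each quadrant, $N$ is bounded, so $N=I$. The two propagators agree at all times, and the fields are equal.

\section{Proof of Proposition~\ref{prop1}}\label{appB}
The boundary of $D_p$ is locally connected on the Riemann sphere, so $w$ extends continuously to the real axis. As $z$ runs over $\R$, $w(z)$ describes the slits in order, going to $-\infty$ in each channel between two consecutive slits. The origin corresponds to the end of the channel $0<\im w<p\pi$. Hence $f=e^w$ is continuous and real on $\R$, with $|f|\leq1$, and it extends by reflection to a real entire function. This is the comb representation of Ref.~\cite{comb}.

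The end of a channel of width $k\pi$ gives a zero of $f$ of order $k$. The tip of a slit, where the interior angle is $2\pi$, gives a simple critical point with value $\pm1$. The function $f$ has no other zero or critical point, since $w$ is conformal in the upper half-plane and across the sides of the slits. The symmetry of $D_p$ about the line $\im w=p\pi/2$ gives the parity of $f$, and the image of the imaginary axis gives (d). This proves (a), (b) and (d).

The branch of $\log\cos$ which is real on the positive imaginary axis maps the upper half-plane conformally onto $D_1\subset D_p$. Let $\Theta$ be the composition of $w$ with the inverse of this map. It is defined outside the preimages of the $p-1$ half-lines which form $D_p\setminus D_1$. These preimages are bounded, since they are cut off by the preimage of the segment $[0,ip\pi]$, which joins the two critical points $\xi_j$ closest to the origin.

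For large $|z|$ in the upper half-plane, $\Theta$ is therefore univalent, takes its values in the upper half-plane and has real boundary values. By reflection, it is univalent and unbounded in a punctured neighborhood of infinity. So it has a simple pole there, with real Laurent coefficients and a positive leading one. We choose the dilation which makes this coefficient equal to $1$. By symmetry, $\Theta+p\pi/2$ is odd. This proves (c).

By (a) and (b), $R=z^{2p-2}(1-f^2)/f'^2$ is even and entire. It is equal to $z^{2p-2}/\Theta'^2$ near infinity, so it is a monic polynomial of degree $2p-2$. For $p\geq2$, its coefficient of $z^{2p-4}$ is $E_p$. By Hadamard's theorem, $f'=Cz^{p-1}\prod_{\xi_j>0}(1-z^2/\xi_j^2)$ with $C$ real. Near the origin, $f/f'=O(z)$, and therefore
$$
R(z)=C^{-2}\prod_{\xi_j>0}\big(1-z^2/\xi_j^2\big)^{-2}+O(z^{2p}).
$$
All the even Taylor coefficients of this product are positive, which proves (e).

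\section{Proof of Theorem~\ref{thB}}\label{appC}
Let $S_\ell(z)=zj_\ell(z)$, where $j_\ell$ is the spherical Bessel function of order $\ell$. We use the following classical facts~\cite{watson}. The function $S_\ell$ is real and entire, it has only real zeros, and $S_\ell\sim z^{\ell+1}/(2\ell+1)!!$ at the origin. It solves
$$
S_\ell''+kS_\ell=0,\qquad k(z)=1-\ell(\ell+1)/z^2,
$$
and it has the form
$$
S_\ell=\re\Big[i^{\ell+1}e^{-iz}\Big(1-\frac{i\ell(\ell+1)}{2z}+\cdots\Big)\Big],
$$
where the series in $1/z$ terminates. Thus $S_\ell$ has the tail $(i^{\ell+1},\ell(\ell+1))$, and $S_\ell'$ has the tail $(i^\ell,\ell(\ell+1))$. The zeros of $S_\ell'$ are real, as is seen from the logarithmic derivative of the Hadamard product of $S_\ell$.

On the interval where $x>0$ and $k\leq0$, both $S_\ell$ and $S_\ell'$ are positive and increasing. On the half-line where $k>0$, we have
$$
\big(S_\ell'^2+kS_\ell^2\big)'=k'S_\ell^2\geq0,\qquad \big(S_\ell^2+S_\ell'^2/k\big)'=-k'S_\ell'^2/k^2\leq0,
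$$
and both quantities tend to $1$ at infinity. With the parity of $S_\ell$, we deduce that $|S_\ell'|\leq1$ on $\R$. We also deduce that, at each nonzero critical point, $|S_\ell|\geq1$ and $S_\ell S_\ell''<0$.

\emph{Bounds on $E_p$.} Equation~\eqref{eqsum} with $g=S_p'$ gives $E_p\leq p(p+1)$. Lemma~\ref{lem3} also applies with $F=S_{p-1}$ and $g=f_p$, which both have a zero of order $p$ at the origin. It gives $E_p\geq p(p-1)$. Equation~\eqref{eqCn} follows from Theorem~\ref{thO}.

\emph{Lower bound on $\tau_n$.} From now on, $p=2n+2$. For $\nu>0$ and $y>0$, let
$$
\eta_\nu(y)=\sqrt{y^2+\nu^2}+\nu\ln\frac{y}{\nu+\sqrt{y^2+\nu^2}} .
$$
We have $\eta_\nu'=\sqrt{1+\nu^2/y^2}\geq1$ and $\eta_\nu(\lambda\nu)=0$, and $\eta_\nu(y)-y\to0$ at infinity. The function
$$
f_p\big(\sqrt{p^2-\zeta^2}\big)\,e^{-\zeta}\Big(\frac{\zeta+p}{\zeta-p}\Big)^{p/2}
$$
is analytic and bounded in the right half-plane. Its modulus is at most $1$ on the imaginary axis, hence in the whole half-plane. At $\zeta=\sqrt{p^2+y^2}$, this reads $|f_p(iy)|\leq e^{\eta_p(y)}$. Therefore $\tau_n\geq\lambda p$.

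\emph{Upper bound on $\tau_n$.} Let $\beta(y)=i^{-p-1}S_p(iy)$, which is positive and increasing, and let $\nu=\sqrt{p(p+1)}$. We use Eq.~\eqref{eqim} with $F=f_p$ and $g=S_p'$. By Proposition~\ref{prop1}(d), $f_p(iy)/f_p'(iy)$ is a positive multiple of $i$. The inequality $\im h(iy)\geq0$ therefore means that
$$
|f_p(iy)|\geq\beta'(y).
$$
The Bessel equation reads $\beta''=\eta_\nu'^2\beta$. The quantity $\beta'^2-\eta_\nu'^2\beta^2$ tends to $0$ at the origin, and it is increasing because $\eta_\nu'$ is decreasing. Thus $\eta_\nu'\beta\leq\beta'$, and $\beta''\leq\eta_\nu'\beta'$. The function $\beta'e^{-\eta_\nu}$ is then nonincreasing, and its limit at infinity is $1/2$. We obtain $|f_p(iy)|\geq e^{\eta_\nu(y)}/2$, and the right-hand side is at least $1$ for $y=\lambda\nu+\ln2$. Since $\nu\leq p+1/2$, we arrive at
$$
\lambda p\leq\tau_n\leq\lambda\big(p+\tfrac12\big)+\ln2 .
$$
Equation~\eqref{eqAn} follows from Theorem~\ref{thF}.

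\end{document}
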